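\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\newcommand{\bb}{\mathbf}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{The covariate distributions for which forward variable selection is exact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward selection with the continuous ranked probability score is known to return precisely the signal variables of every non-degenerate model, in population sense, if the covariates are independent. We characterize all covariate distributions with a positive density that have this property. They are those in which the conditional density of each covariate is an additive function of the other covariates. For every other distribution there is a regression model in which the first selected variable is a noise variable. The answer is the same for other strictly proper scoring rules.

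We then solve the additivity condition in two cases. A continuous positive density with continuous marginals satisfies it if and only if it has only pairwise interactions and no value of a covariate is informative about two other covariates. For real analytic densities this leaves only independent blocks of size at most two. For binary covariates, the possible blocks of five or more variables are Ising paths, Ising cycles and P\'olya urns.
\end{abstract}

\section{Introduction}

Flexible prediction methods such as quantile forests \cite{Athey2019} can be fitted with many covariates, but a user who wants to understand the fitted model needs a short list of them. Forward selection builds such a list by repeatedly adding the covariate that lowers the risk most. Velthoen, Cai and Jongbloed \cite{VCJ} combine it with the continuous ranked probability score (CRPS) to post-process temperature forecasts. They support the method with a population result, their Theorem 2.1: if the covariates are independent, then in every non-degenerate model the procedure returns the signal variables and nothing else. The form of the model is otherwise arbitrary.

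The covariates in that application are strongly dependent. The method also does well in simulations with correlated normal covariates, and dependence is named in \cite{VCJ} as a topic for further work. One might expect weak dependence to be a sufficient condition. We ask instead for the converse of the theorem: for which distributions of the covariates does its conclusion hold?

For linear models this is well understood. The exact recovery condition of \cite{Tropp2004} requires that the coefficients in the regression of a standardized noise variable on the standardized signal variables have $\ell_1$ norm below one. It is sufficient, and in the worst case necessary, for orthogonal matching pursuit and for forward regression; see \cite{Tropp2004}, \cite{Zhang2009} and \cite{Soussen2013}. Related conditions for marginal regression are given in \cite{Kazemitabar2019}. The exact recovery condition holds for all sufficiently small correlations.

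For models of unrestricted form, the usual guarantees are of a different kind. The forward procedures in \cite{AC2021}, \cite{Huang2022} and \cite{AR2025} allow dependent covariates, and the selected set is shown to be sufficient for the response. Such a set may contain noise variables, which is the reason for adding a backward phase as in \cite{BT2019}. So it is well known that forward selection can pick a noise variable. We are not aware of a description of the covariate distributions for which it cannot.

We show that these are the distributions with additive conditional densities. Equivalently, given all other covariates, each covariate behaves like a noisy copy of a single one of them, chosen at random. This must hold for all covariates at once, which leads to a compatibility problem of the type surveyed in \cite{Arnold2001}. Some solutions are familiar. The Glauber dynamics \cite{Glauber1963} of the Ising model on a cycle is a noisy voter model \cite{GM1995}; see \cite[Remark 11]{PR2021}. P\'olya urns are another example, and infinite exchangeable sequences with linear predictive distributions are characterized in \cite{Zabell1982} and \cite{SS2023}. We assume neither exchangeability nor a given graph, and we solve the problem for continuous densities and for binary blocks of size at least five. It turns out that weak dependence is neither sufficient nor necessary. Three normal covariates with arbitrarily small non-zero correlations can mislead forward selection, while a symmetric binary Markov chain never does, however strong its correlations.

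In Section \ref{sec:general} we define the procedure and prove the general criterion. Sections \ref{sec:cont} and \ref{sec:bin} treat continuous and binary covariates. Section \ref{sec:comp} compares the result with the linear theory, and Section \ref{sec:dis} contains a discussion.

\section{Forward selection with dependent covariates}
\label{sec:general}

Let $\bb X=(X_1,\ldots,X_d)$, $d\geq 2$, be a vector of non-constant real random variables. We call its distribution the \emph{design}. We write $\bb X^J$ for the subvector with indices in $J$ and $\bb X^{-q}$ for the vector without $X_q$. Let $\nu_j$ be the distribution of $X_j$. Throughout the paper we assume that the design has a strictly positive density with respect to $\nu_1\otimes\cdots\otimes\nu_d$. The covariates may be continuous, discrete or mixed. The design and the product measure have the same null sets, and ``almost everywhere'' refers to either.

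A \emph{model} consists of a set $S\subseteq\{1,\ldots,d\}$ and a response $Y=h(\bb X^S,\epsilon)$, where $\epsilon$ is independent of $\bb X$ and $\EE[Y^2]<\infty$. The covariates in $S$ are the signal variables and the others are the noise variables. Let $F_J=F_J(\cdot|\bb X^J)$ be the conditional distribution function of $Y$ given $\bb X^J$, and let $\|\cdot\|$ be the norm of $L^2(\RR)$. The CRPS \cite{GR2007} and the corresponding risk are
\[
L(y,F)=\|I(y\leq\cdot)-F\|^2,\qquad R(J)=\EE[L(Y,F_J)].
\]
Every forecast $F$ that is a function of $\bb X^J$ satisfies
\begin{equation}\label{eq:pyth}
\EE[L(Y,F)|\bb X^J]=\EE[L(Y,F_J)|\bb X^J]+\|F-F_J\|^2 .
\end{equation}
Hence the gain from adding $X_i$ to the set $J$ is
\[
G(i|J):=R(J)-R(J\cup\{i\})=\EE\|F_{J\cup\{i\}}-F_J\|^2,
\]
which is zero for $i\in J$. Forward selection starts from the empty set and repeatedly adds a new variable with maximal gain. It returns the first set on this path whose risk equals the minimal value $R(S)$.

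A model is \emph{non-degenerate} if $R(I)>R(J)$ whenever $I\subsetneq J\subseteq S$. This is the assumption of \cite[Theorem 2.1]{VCJ}. We call a design \emph{exact} if forward selection returns $S$ in every non-degenerate model, however ties are broken. In these terms, that theorem says that product designs are exact.

Let $k_q(z|\bb x^{-q})$ be the conditional density of $X_q$ given $\bb X^{-q}$, with respect to $\nu_q$. We call the design \emph{additive} if for every $q$ there are real measurable functions $a_{qj}$ such that, almost everywhere,
\begin{equation}\label{eq:add}
k_q(z|\bb x^{-q})=\sum_{j\neq q}a_{qj}(z,x_j).
\end{equation}
By the next lemma, this means that $X_q$ can be resampled by drawing an index $j$ with a fixed probability $w_{qj}$ and looking only at $X_j$.

\begin{lem}\label{lem:mix}
In \eqref{eq:add} one can take $a_{qj}\geq 0$. In that case $\int a_{qj}(z,x_j)\,\nu_q(\mathrm dz)$ is almost everywhere a constant $w_{qj}$, and $\sum_{j\neq q} w_{qj}=1$. Moreover, there are an index $j$ and a set $B$ with $\nu_q(B)>0$ such that $a_{qj}>0$ almost everywhere on $B\times\RR$.
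\end{lem}

\begin{proof}
Let $m_j(z)\in[-\infty,\infty)$ be the essential infimum of $a_{qj}(z,\cdot)$. Since we work under a product measure, $m(z)=\sum_j m_j(z)$ is the essential infimum of $k_q(z|\cdot)$ for almost every $z$. So $m(z)\geq0$ and each $m_j(z)$ is finite. Replace $a_{qj}$ by $a_{qj}-m_j+m/(d-1)$, which is non-negative. The integrals of these functions over $z$ add up to one and depend on different coordinates, so each is constant.

Finally, $k_q(z|\cdot)$ vanishes on the product of the sets $\{x_j:a_{qj}(z,x_j)=0\}$. As $k_q>0$, for almost every $z$ one of these sets is null. Choose a $j$ for which this happens on a set of $z$ of positive measure.
\end{proof}

\begin{thm}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item The design is exact.
\item In every non-degenerate model $Y=f(\bb X^S)+\epsilon$, with $S\neq\emptyset$, $f$ bounded and $\epsilon$ standard normal, some signal variable maximizes $G(\cdot|\emptyset)$.
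\item In every model in which $Y$ is independent of each single signal variable, $Y$ is also independent of each single noise variable.
\item The design is additive.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (iv), and consider any model, a set $J\subseteq S$ and an index $q\notin S$. Take $a_{qj}$ as in Lemma \ref{lem:mix}. Since $Y$ and $X_q$ are independent given $\bb X^{-q}$,
\[
R(J\cup\{q\})=\sum_{j\neq q}\EE\int L\big(Y,F_{J\cup\{q\}}(\cdot|\bb X^J,z)\big)\,a_{qj}(z,X_j)\,\nu_q(\mathrm dz).
\]
In the $j$th term we condition on $\bb X^{J\cup\{j\}}$ and apply \eqref{eq:pyth}. This gives
\begin{equation}\label{eq:gain}
G(q|J)=\sum_{j\neq q}w_{qj}\,G(j|J)-\sum_{j\neq q}D_j,
\end{equation}
where
\[
D_j=\EE\int\big\|F_{J\cup\{q\}}(\cdot|\bb X^J,z)-F_{J\cup\{j\}}\big\|^2a_{qj}(z,X_j)\,\nu_q(\mathrm dz)\geq 0.
\]
Suppose that $q$ attains the maximal gain $M=\max_iG(i|J)$. By \eqref{eq:gain}, all $D_j$ vanish and $G(j|J)=M$ whenever $w_{qj}>0$. Take $j$ and $B$ from the last part of Lemma \ref{lem:mix}, so that $w_{qj}>0$. From $D_j=0$ we find a $z\in B$ with $F_{J\cup\{j\}}=F_{J\cup\{q\}}(\cdot|\bb X^J,z)$ almost surely. Then $F_{J\cup\{j\}}$ is a function of $\bb X^J$, and so $M=G(j|J)=0$.

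Thus a noise variable never attains a positive maximal gain. Taking $J=\emptyset$ gives (iii). In a non-degenerate model the maximal gain is positive for every $J\subsetneq S$. So the path stays inside $S$ until it reaches $S$, and its earlier sets have larger risk. This gives (i), and clearly (i) implies (ii).

For the converse, fix $q$ and let $S$ consist of all other indices. We first show that each of (ii) and (iii) implies the following statement about bounded functions $f=f(\bb X^S)$:
\begin{equation}\label{eq:star}
\EE[f|X_j]=0\ \text{ for all } j\in S\quad\Longrightarrow\quad \EE[f|X_q]=0 .
\end{equation}
Under (iii), scale $f$ so that $|f|\leq 1/2$ and use a binary response with $\PP(Y=1|\bb X)=1/2+f$.

For (ii), suppose that \eqref{eq:star} fails. Then the functions with
\begin{equation}\label{eq:bad}
\Var\EE[f|X_q]>\max_{j\in S}\Var\EE[f|X_j]
\end{equation}
form a non-empty open subset of $L^\infty(\bb X^S)$. For $I\subsetneq J\subseteq S$, the equation $\EE[f|\bb X^I]=\EE[f|\bb X^J]$ defines a closed subspace. This subspace is proper, because by positivity of the density a non-constant function of $X_j$, $j\in J\setminus I$, is not a function of $\bb X^I$. Finitely many such subspaces cannot cover an open set, so some $f$ satisfying \eqref{eq:bad} lies in none of them. For this $f$ and any $\delta>0$ the model $Y=\delta f+\epsilon$ is non-degenerate, since conditional distributions with different means are different. Let $\Phi$ be the standard normal distribution function. The map $a\mapsto\Phi(\cdot-a)-\Phi$ from $\RR$ to $L^2(\RR)$ is Lipschitz and has derivative $-\Phi'$ at zero. By dominated convergence,
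\begin{equation}\label{eq:small}
\lim_{\delta\to0}\delta^{-2}G(i|\emptyset)=\|\Phi'\|^2\,\Var\EE[f|X_i]\qquad\text{for every } i.
\end{equation}
For small $\delta$ this contradicts (ii).

It remains to derive \eqref{eq:add} from \eqref{eq:star}. Let $\mathcal A\subset L^1(\bb X^S)$ be the space of sums $\sum_{j\in S}g_j(X_j)$ with bounded $g_j$. For $r\in\RR$ put $\pi_r=\PP(X_q\leq r|\bb X^S)$. A bounded $f$ that annihilates $\mathcal A$ satisfies the left side of \eqref{eq:star}, and therefore $\EE[f\pi_r]=\EE[fI(X_q\leq r)]=0$. By the Hahn--Banach theorem $\pi_r$ lies in the closure of $\mathcal A$. In particular it is an almost everywhere limit of functions in $\mathcal A$. Each $g\in\mathcal A$ satisfies
\begin{equation}\label{eq:id}
g(\bb x)=\sum_{j\in S}g(x_j,\bb y^{-j})-(|S|-1)\,g(\bb y),\qquad \bb x,\bb y\in\RR^S.
\end{equation}
If $\bb x$ and $\bb y$ are drawn independently from $\bigotimes_{j\in S}\nu_j$, then every argument of $g$ in \eqref{eq:id} has that same distribution. Hence \eqref{eq:id} holds for $\pi_r$ at almost every $(\bb x,\bb y)$, simultaneously for all rational $r$. It follows that it holds for $k_q(z|\cdot)$ at almost every $(z,\bb x,\bb y)$. Fixing a suitable $\bb y$ gives \eqref{eq:add}.
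\end{proof}

\begin{rem}\label{rem:sub}
Property (iii) passes to subvectors, and hence so does additivity. Applying the theorem to the subvectors $\bb X^{S\cup\{q\}}$ also gives a version for sparse models. For $1\leq m<d$, forward selection returns $S$ in all non-degenerate models with $|S|\leq m$ if and only if all subvectors of length $m+1$ are additive.
\end{rem}

\begin{rem}\label{rem:loss}
The same designs are exact for any scoring rule that is strictly proper on a convex class of at least two distributions, provided that the expected scores are finite. For sufficiency, replace the squared norm in \eqref{eq:pyth} by the divergence of the rule. For necessity, take $f$ violating \eqref{eq:star} with $\|f\|_\infty<1/2$. Let $Y$ have conditional distribution $(1/2+f)P_1+(1/2-f)P_0$, where $P_0\neq P_1$. In the first step only $X_q$ has a positive gain. The minimal expected score is concave, hence continuous, on the open segment between $P_0$ and $P_1$. So $X_q$ still has the largest gain after the small perturbation of $f$ that makes the model non-degenerate.
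\end{rem}

\begin{rem}
The comparisons between signal and noise variables in the proof are strict, so they carry over to any consistent estimator of the risks $R(J)$. For an additive design and a non-degenerate model, the first $|S|$ empirical steps select $S$ with probability tending to one. For any other design there is a model as in (ii) in which the first step selects a noise variable with probability tending to one.
\end{rem}

\section{Continuous covariates}
\label{sec:cont}

In this section densities are taken with respect to Lebesgue measure. We call a density $p$ on a product of open intervals \emph{regular} if $p$ and all its marginal densities $p_J$, obtained by integrating $p$, are finite, strictly positive and continuous. The intervals may be unbounded.

\subsection{Monogamous designs}

For $i\neq j$ define
\[
u_{ij}(x_i,x_j)=\frac{p_{ij}(x_i,x_j)}{p_i(x_i)p_j(x_j)}-1,\qquad
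A_{ij}=\{x_i:u_{ij}(x_i,x_j)\neq0\text{ for some }x_j\}.
\]
The open set $A_{ij}$ consists of the values of $X_i$ that are informative about $X_j$. We call a design with a regular density \emph{monogamous} if
\begin{enumerate}
\item[(M1)] for every $i$, the sets $A_{ij}$, $j\neq i$, are disjoint;
\item[(M2)] $p(\bb x)=\prod_ip_i(x_i)\prod_{i<j}\big(1+u_{ij}(x_i,x_j)\big)$.
\end{enumerate}
Under (M1) we have $\prod_{j\in J}(1+u_{qj})=1+\sum_{j\in J}u_{qj}$ for $q\notin J$, and this integrates to one against $p_q$. Integrating out one variable at a time in (M2) therefore gives
\begin{equation}\label{eq:cond}
p(x_q|\bb x^J)=p_q(x_q)\Big(1+\sum_{j\in J}u_{qj}(x_q,x_j)\Big)\qquad\text{for all $J$ and } q\notin J.
\end{equation}
Conversely, (M1) and \eqref{eq:cond} imply (M2) by the chain rule.

Independent blocks of size at most two form a monogamous design, but there are others. Take smooth functions $g_{ij}:(0,1)\to(-1,1)$ with integral zero, whose supports are disjoint for each fixed $i$. Then $\prod_{i<j}(1+g_{ij}(x_i)g_{ji}(x_j))$ is a smooth monogamous density on $(0,1)^d$. In this way any prescribed set of pairs can be made dependent.

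\subsection{Intermezzo: a rigidity lemma}

The main step is to show that the terms in \eqref{eq:add} are determined by the bivariate marginals. For this we use the Smirnov class $N^+$ of analytic functions on the upper half-plane. We need three standard facts, see \cite[Chapters 2 and 3]{Duren1970}, transferred from the disc by a M\"obius map.
\begin{enumerate}
\item[(S1)] $N^+$ is an algebra. It contains all bounded analytic functions and all analytic functions with positive imaginary part.
\item[(S2)] Every $H\in N^+$ has a finite limit $H(a)=\lim_{\varepsilon\downarrow0}H(a+\mathrm i\varepsilon)$ at almost every real $a$. This limit is non-zero almost everywhere, unless $H\equiv0$.
\item[(S3)] A function in $N^+$ with essentially bounded boundary values is bounded.
\end{enumerate}
The quotients used below are normalized Cauchy transforms, a tool from the theory of Aleksandrov--Clark measures \cite{CMR2006}.

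\begin{lem}\label{lem:rigid}
Let $\mu(x,z)$ and $\tilde\mu(x,z)$ be regular densities on the same open rectangle, with marginals $\mu_1,\mu_2$ and $\tilde\mu_1,\tilde\mu_2$. Suppose that there are functions $\beta$ and $\eta$ such that for all $x$ and $z$,
\[
\mu(z|x)-\tilde\mu(z|x)=\beta(z),\qquad \mu(x|z)-\tilde\mu(x|z)=\eta(x).
\]
Then $\beta=\mu_2-\tilde\mu_2$.
\end{lem}

\begin{proof}
Define the continuous functions
\[
s=\frac{\mu_1}{\tilde\mu_1},\quad t=\frac{\mu_2}{\tilde\mu_2},\quad
\phi=\frac{\eta+\tilde\mu_1}{\mu_1},\quad \psi=\frac{\beta+\tilde\mu_2}{\mu_2},\quad
\kappa=\frac{\tilde\mu-\tilde\mu_1\tilde\mu_2}{\mu_1\mu_2}.
\]
We write $\mathrm d\mu_1$ for $\mu_1(x)\,\mathrm dx$, and similarly for $\mu_2$. As $\beta$ and $\eta$ are differences of densities, $\psi$ and $\phi$ are integrable and $\int\psi\,\mathrm d\mu_2=\int\phi\,\mathrm d\mu_1=1$. The claim is that $\psi\equiv1$, so it suffices to show that $\psi$ is constant.

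The assumptions read $\mu-s\tilde\mu=\mu_1\beta$ and $\mu-t\tilde\mu=\mu_2\eta$. Subtracting them and dividing by $\mu_1\mu_2$ gives
\begin{equation}\label{eq:key}
\big(t(z)-s(x)\big)\,\kappa(x,z)=\psi(z)-\phi(x).
\end{equation}
From the definition of $\kappa$ we have, for every $x$,
\begin{equation}\label{eq:rows}
\int\kappa(x,\cdot)\,\mathrm d\mu_2=0,\qquad\int|\kappa(x,\cdot)|\,\mathrm d\mu_2\leq\frac{2}{s(x)},
\end{equation}
and the same holds with the roles of the two variables exchanged. Divide \eqref{eq:key} by $1+t(z)$ and integrate over $z$. Using $|t-s|/(1+t)\leq1+s$ and \eqref{eq:rows}, and then symmetry, we find a constant $C$ with
\begin{equation}\label{eq:growth}
|\phi|\leq C(1+1/s),\qquad|\psi|\leq C(1+1/t).
\end{equation}

The ranges $T_1$ of $s$ and $T_2$ of $t$ are intervals in $(0,\infty)$. Since $s$ and $t$ are ratios of densities, each range either equals $\{1\}$ or contains $1$ in its interior. If $s\equiv1$, integrating \eqref{eq:key} over $x$ gives $\psi\equiv1$. If $t\equiv1$, then \eqref{eq:key} at a point $x$ with $s(x)=1$ shows that $\psi$ is constant. So we may assume that $T_1\cap T_2$ is a neighbourhood of $1$.

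For $w$ in the upper half-plane put
\[
\Gamma_2(w)=\int\frac{\mathrm d\mu_2}{t-w},\qquad H_2(w)=\frac1{\Gamma_2(w)}\int\frac{\psi\,\mathrm d\mu_2}{t-w},
\]
and define $\Gamma_1$ and $H_1$ in the same way from $s$, $\phi$ and $\mu_1$. Both $\Gamma_i$ and $-1/\Gamma_i$ have positive imaginary part. Splitting $\psi$ and $\phi$ into positive and negative parts, we see from (S1) that $H_1,H_2\in N^+$. Let $E\subset\RR$ be a null set that contains the atoms of $s$ under $\mu_1$ and of $t$ under $\mu_2$, and outside which $\Gamma_1$ and $\Gamma_2$ have finite non-zero limits. If $a=s(x)\notin E$ and $w=a+\mathrm i\varepsilon$, then by \eqref{eq:key}, \eqref{eq:rows} and dominated convergence,
\[
\Gamma_2(w)\big(H_2(w)-\phi(x)\big)=\int\kappa(x,\cdot)\,\frac{t-a}{t-a-\mathrm i\varepsilon}\,\mathrm d\mu_2\longrightarrow0\qquad(\varepsilon\downarrow0).
\]
Together with the symmetric statement, this gives the boundary values
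\begin{equation}\label{eq:bv}
H_2(s(x))=\phi(x)\ \text{ if } s(x)\notin E,\qquad H_1(t(z))=\psi(z)\ \text{ if } t(z)\notin E.
\end{equation}
By \eqref{eq:key}, $s(x)=t(z)$ implies $\phi(x)=\psi(z)$. Hence $H_1$ and $H_2$ agree almost everywhere on $T_1\cap T_2$, and by (S2) they are the same function $H$.

Next we show that for almost every real $a$,
\begin{equation}\label{eq:bound}
H(a)\in\RR\quad\text{and}\quad|H(a)|\leq C'(1+1/|a|).
\end{equation}
On the interval $T=T_1\cup T_2$ this follows from \eqref{eq:bv} and \eqref{eq:growth}. Outside the closure of $T$, the value $H(a)=H_2(a)$ is the average of $\psi$ with weights proportional to $\mu_2/|t-a|$, so it is real. Put $K=\int|\psi|\,\mathrm d\mu_2$ and $c=\int(1+t)^{-1}\mathrm d\mu_2$. There are three cases.
\begin{itemize}
\item If $a<0$, then $|a|\leq|t-a|\leq(1+t)(1+|a|)$, so $|H(a)|\leq (K/c)(1+1/|a|)$.
\item If $0<a<\inf T$, then $|\psi|\leq C(1+1/a)$ everywhere.
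\item If $a>\sup T$, the set $\{t\geq1\}$ contributes at most $2C$ to the average and the set $\{t<1\}$ at most $Ka/(a-1)$. This is bounded because $\sup T>1$.
\end{itemize}
This proves \eqref{eq:bound}. By (S1) and (S3), $wH(w)/(w+\mathrm i)$ is bounded. So $wH(w)$ is bounded on bounded sets and has real boundary values almost everywhere. By Morera's theorem and dominated convergence, its reflection in the real axis extends it to an entire function. This function grows at most linearly, and therefore $H(w)=c_0+c_1/w$.

By \eqref{eq:bv}, $\psi(z)=c_0+c_1/t(z)$ whenever $t(z)\notin E$. To extend this to all $z$, we first note that $\psi$ is constant on each level set $\{t=a\}$. For $a\in T_1$ this is immediate from \eqref{eq:key}. For $a\notin T_1$ and $t(z)=t(z')=a$, the function
\[
\kappa(x,z)-\kappa(x,z')=\frac{\psi(z)-\psi(z')}{a-s(x)}
\]
has constant sign and $\mu_1$-integral zero, so it vanishes. Since $t$ is not constant, each non-empty level set contains one of its own boundary points. Every interval around that point is mapped by $t$ onto an interval of positive length, and so contains points with $t\notin E$. By continuity the formula for $\psi$ holds at the boundary point, and thus on the whole level set.

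In the same way $\phi=c_0+c_1/s$ everywhere. Now \eqref{eq:key} gives $\kappa=-c_1/(st)$ wherever $s\neq t$. Applying \eqref{eq:rows} at a point with $s(x)\notin E$ yields $c_1=0$. Hence $\psi$ is constant.
\end{proof}

\subsection{The classification}

\begin{thm}\label{thm:cont}
A design with a regular density is exact if and only if it is monogamous.
\end{thm}

\begin{proof}
A monogamous design is additive by \eqref{eq:cond}, and so it is exact by Theorem \ref{thm:main}.

Conversely, let the design be exact. By Remark \ref{rem:sub} all subvectors are additive. So for $q\notin J$ the function $p(x_q|\bb x^J)$ satisfies the identity \eqref{eq:id} in $\bb x^J$ almost everywhere, and by continuity everywhere.

We first prove (M1). Take any three covariates, number them $1,2,3$ and denote their values by $x,y,z$. For fixed $y$ and $\tilde y$, the densities $\mu=p(x,z|y)$ and $\tilde\mu=p(x,z|\tilde y)$ are regular. By additivity, $p(z|x,y)-p(z|x,\tilde y)$ does not depend on $x$ and $p(x|y,z)-p(x|\tilde y,z)$ does not depend on $z$. Lemma \ref{lem:rigid} gives
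\[
p(z|x,y)-p(z|x,\tilde y)=p(z|y)-p(z|\tilde y).
\]
Hence $p(z|x,y)-p(z|x)-p(z|y)$ does not depend on $y$. By symmetry it does not depend on $x$ either, and averaging over $(X_1,X_2)$ shows that it equals $-p_3(z)$. Thus
\[
\frac{p_{123}}{p_1p_2p_3}=(1+u_{12})(1+u_{13}+u_{23}).
\]
The same holds after permuting the indices. Comparing the three expressions we get
\[
u_{12}u_{13}=u_{12}u_{23}=u_{13}u_{23}=:v.
\]
On an open box on which $v\neq0$ we have $u_{12}(x,y)=u_{13}(x,z)=u_{23}(y,z)$, so $v$ is constant there. For $c\neq0$ the set $\{v=c\}$ is therefore both open and closed. It is not the whole domain, because $u_{12}$ has mean zero under $p_1p_2$ and so has a zero. Hence $v\equiv0$, which says that $A_{12}\cap A_{13}=\emptyset$.

It remains to prove \eqref{eq:cond}. Fix a non-empty set $J$, an index $q\notin J$ and a Borel set $B$, and put
\begin{align*}
g_j(x_j)&=\PP(X_q\in B|X_j=x_j)-\PP(X_q\in B)=\int_Bu_{qj}\,p_q\,\mathrm dx_q,\\
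\Delta&=\PP(X_q\in B|\bb X^J)-\PP(X_q\in B)-\sum_{j\in J}g_j(X_j).
\end{align*}
The function $g_j$ has mean zero and vanishes outside $A_{jq}$. For distinct $i,j\in J$ it follows from (M1) that $\EE[g_j(X_j)|X_i]=\int g_j(1+u_{ji})p_j\,\mathrm dx_j=0$. Therefore $\EE[\Delta|X_i]=0$ for every $i\in J$. By \eqref{eq:id}, $\Delta=\sum_{i\in J}\Delta_i(X_i)$ with bounded $\Delta_i$, and so
\[
\EE[\Delta^2]=\sum_{i\in J}\EE\big[\Delta_i(X_i)\,\EE[\Delta|X_i]\big]=0.
\]
As $B$ is arbitrary, \eqref{eq:cond} holds almost everywhere, and by continuity everywhere.
\end{proof}

\begin{cor}\label{cor:analytic}
A design with a regular and real analytic density is exact if and only if the covariates split into independent blocks of size at most two.
\end{cor}

\begin{proof}
Such blocks form a monogamous design. Conversely, let the design be monogamous, and suppose that $A_{ij}$ and $A_{ik}$ are both non-empty, with $j\neq k$. Keeping the other coordinates fixed, consider the analytic function
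\[
\log p(x_i,x_j)-\log p(x_i',x_j)-\log p(x_i,x_j')+\log p(x_i',x_j').
\]
By (M2) it equals the same mixed difference of $\log(1+u_{ij})$. By (M1) it vanishes for $x_i$ and $x_i'$ in the open set $A_{ik}$, and hence everywhere. Then $p_{ij}$ factorizes, which contradicts $A_{ij}\neq\emptyset$. So for each $i$ at most one $u_{ij}$ is non-zero, and (M2) gives the blocks.
\end{proof}

\begin{rem}
A non-singular normal design is exact if and only if each row of its correlation matrix has at most one non-zero entry off the diagonal. Otherwise, by Remark \ref{rem:sub}, forward selection already fails in a model with two signal variables. A multivariate $t$ design with $d\geq3$ is never exact.
\end{rem}

\section{Binary covariates}
\label{sec:bin}

Lemma \ref{lem:rigid} relies on the intermediate value theorem, and for discrete covariates new solutions appear. Let $\bb X$ take values in $\{-1,1\}^d$, with all probabilities $p(\bb x)$ positive. A design is additive if and only if each of its independent blocks is, so it suffices to consider one block.

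\begin{thm}\label{thm:bin}
A binary design is exact if and only if $\EE[X_i|\bb X^{-i}]$ is an affine function of $\bb X^{-i}$ for every $i$. If $d\geq5$ and $\bb X$ does not split into two independent subvectors, this holds if and only if, after changing the signs of some covariates, the design is one of the following.
\begin{enumerate}[(a)]
\item An Ising path with fields at its ends,
\[
p(\bb x)\propto\exp\Big(\gamma_0x_1+\sum_{i=1}^{d-1}\gamma_ix_ix_{i+1}+\gamma_dx_d\Big),
\]
for some ordering of the covariates.
\item An Ising cycle without field, $p(\bb x)\propto\exp\big(\sum_{i=1}^d\gamma_ix_ix_{i+1}\big)$ with $x_{d+1}=x_1$, for some ordering of the covariates.
\item A P\'olya urn with positive or negative reinforcement $c$,
\[
p(\bb x)\propto\prod_{l=0}^{n_+-1}(\theta+lc)\prod_{l=0}^{n_--1}(1-\theta+lc),
\]
where $n_\pm$ is the number of coordinates equal to $\pm1$ and all factors are positive.
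\end{enumerate}
\end{thm}

\begin{proof}
The first statement is Theorem \ref{thm:main}, because additive functions of binary variables are affine.

An odd function on $\{-1,1\}^2$ is linear. In (a) and (b) the conditional means have the form $\tanh(\gamma x_k+\gamma'x_l)$, possibly with $x_l$ replaced by $1$, so they are affine. In (c) the conditional probability of $X_i=1$ is $(\theta+mc)/(1+(d-1)c)$, where $m$ is the number of other coordinates equal to $1$. So all three designs are exact.

For the converse put $X_0=1$ and write $\EE[X_i|\bb X^{-i}]=\sum_{k\neq i}b_{ik}X_k$, where $k$ ranges over $\{0,\ldots,d\}$. Positivity gives $\sum_k|b_{ik}|<1$. Fix distinct $i,j\geq1$, and let $a_i=\sum_{k\neq i,j}b_{ik}x_k$ and $a_j=\sum_{k\neq i,j}b_{jk}x_k$. Half the log odds ratio of $X_i$ and $X_j$, given the other covariates, can be computed in two ways:
\[
\artanh(a_i+b_{ij})-\artanh(a_i-b_{ij})=\artanh(a_j+b_{ji})-\artanh(a_j-b_{ji}).
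\]
Applying $\tanh$ shows that this is equivalent to
\begin{equation}\label{eq:comp}
b_{ji}\,(1+b_{ij}^2-a_i^2)=b_{ij}\,(1+b_{ji}^2-a_j^2).
\end{equation}
Both brackets are positive, so $b_{ij}\neq0$ if and only if $b_{ji}\neq0$. In that case we join $i$ and $j$ by an edge. The resulting graph on $\{1,\ldots,d\}$ is connected, since otherwise $p$ would factorize over its components. Comparing the coefficients of $x_kx_l$ in \eqref{eq:comp} gives
\begin{equation}\label{eq:coef}
b_{ji}\,b_{ik}\,b_{il}=b_{ij}\,b_{jk}\,b_{jl}\qquad\text{for distinct }k,l\in\{0,\ldots,d\}\setminus\{i,j\}.
\end{equation}
Let $N_i=\{k\neq i:b_{ik}\neq0\}$, which may contain $0$.

Suppose first that $|N_i|\leq2$ for all $i$. Then the graph is a path or a cycle, and $0\in N_i$ is possible only at the ends of a path. The coefficient of $x_i$ in the multilinear expansion of $\log p$ is $\artanh(\sum_{k\in N_i}b_{ik}x_k)$. This is an odd function of at most two signs, hence linear in them. So we are in case (a) or (b).

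Now suppose that $|N_i|\geq3$ for some $i$, and let $j$ be a neighbour of $i$. For $k\in N_i\setminus\{j\}$ choose $l\in N_i\setminus\{j,k\}$. The left side of \eqref{eq:coef} is non-zero, so $k\in N_j$. Thus $N_i\cup\{i\}\subseteq N_j\cup\{j\}$. In particular $|N_j|\geq3$, and the reverse inclusion follows in the same way. By connectedness all sets $N_i\cup\{i\}$ are equal to one set $V\supseteq\{1,\ldots,d\}$.

For distinct $i,j\geq1$, the ratios $r_k=b_{ik}/b_{jk}$, $k\in V\setminus\{i,j\}$, satisfy $r_kr_l=b_{ij}/b_{ji}$ for $k\neq l$. As $d\geq5$ there are at least three of them, so they have a common value $r$ with $r^2=b_{ij}/b_{ji}$. Then $b_{ji}a_i^2=b_{ij}a_j^2$, and \eqref{eq:comp} reduces to $(b_{ji}-b_{ij})(1-b_{ij}b_{ji})=0$. Hence $b_{ij}=b_{ji}$ and $r=\pm1$.

Change the sign of $X_j$ for each $j$ such that the pair $(1,j)$ has $r=-1$. After this, $b_{jk}=b_{1k}$ for all $j\geq2$ and $k\notin\{1,j\}$. For distinct $j,k\geq2$ we get $b_{1k}=b_{jk}=b_{kj}=b_{1j}$. So all slopes have a common value $b$ and all intercepts are equal. The conditional probability of $X_i=1$ is then $\alpha+bm$, with $\alpha$ not depending on $i$. These are the conditional probabilities of (c) with $c=b/(1-(d-1)b)$ and $\theta=\alpha/(1-(d-1)b)$, and they determine $p$.
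\end{proof}

\begin{rem}
The bound $d\geq5$ is needed for the list. For $d=4$ take a symmetric matrix $(b_{ij})$ without intercepts, with $b_{12}=b_{34}=0.1$, $b_{13}=b_{24}=0.2$ and $b_{14}=b_{23}=0.3$. It satisfies \eqref{eq:comp}, which says that the conditional odds are consistent around every square of the cube. Squares generate all cycles of the cube, so these are the conditional means of a design. This design is exact and is not of type (a), (b) or (c).
\end{rem}

\begin{rem}
Multiplying the covariates in (a), (b) or (c) by independent uniform variables on $(0,1)$ gives an additive design with a piecewise constant density. So continuity cannot be dropped from Theorem \ref{thm:cont}.
\end{rem}

\section{Comparison with the linear theory}
\label{sec:comp}

The simulations in \cite{VCJ} use independent blocks of five standard normal covariates, with a common correlation $\rho$ within each block. Let $0<\rho<1$. If a block contains $m$ signal variables, the regression of one of its noise variables on them has coefficients with $\ell_1$ norm $m\rho/(1+(m-1)\rho)<1$. The exact recovery condition thus holds for every $S$, and in linear models forward regression makes no mistakes.

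By Corollary \ref{cor:analytic} the design is nevertheless not exact, for any such $\rho$. For an explicit example let $X_1,X_2,X_3$ belong to one block, and take
\[
Y=\delta f+\epsilon,\qquad f=X_1X_2-\frac{\rho}{1+\rho^2}\,(X_1^2+X_2^2),
\]
with standard normal $\epsilon$. Then $\EE[f|X_1]$ and $\EE[f|X_2]$ are constant, whereas
\[
\EE[f|X_3]=\frac{\rho^2(1-\rho)^2}{1+\rho^2}\,X_3^2+\text{constant}.
\]
The model is non-degenerate, because $f$ depends on both variables and its conditional variance given either one is not constant. The limit \eqref{eq:small} needs only $\EE[f^2]<\infty$. So for small $\delta$, forward selection starts with a noise variable.

\section{Summary and discussion}
\label{sec:dis}

We have characterized the designs with a positive density on which forward selection returns the signal variables of every non-degenerate model. The condition is additivity of the conditional densities. Under it, the gain of a noise variable is at most a weighted average of the gains of the other variables. When it fails, there is a response that depends on a noise variable and is independent of each single signal variable. The failure therefore concerns every method that starts by ranking the covariates by their marginal dependence with the response.

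For regular densities the exact designs are the monogamous ones. For analytic densities the independence assumption of \cite{VCJ} can be relaxed to independent pairs and no further. With the usual continuous designs, a guarantee against false positives must therefore come from assumptions on the model or from a step that removes variables.

Two questions remain open. For covariates with three or more categories, and for mixed designs, Theorem \ref{thm:main} gives the criterion but we do not have a list of its solutions. We also do not treat designs whose support is not a product set. For those, the proofs of Lemma \ref{lem:mix} and Theorem \ref{thm:main} break down, and the smallest optimal set need not be unique.

\end{document}
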